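# Which Stable Matching Does Thompson Sampling Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-avoiding Thompson sampling (CA-TS) and its UCB counterpart (CA-UCB) lead a decentralized matching market to stability while the players learn their preferences. A market can have many stable matchings. Existing analyses do not say which one is played, and so guarantee each player only her worst stable partner. We show that the outcome can be decided by *spare arms*, which no stable matching uses. In every market with enough spare arms, both algorithms, unmodified, almost surely play the player-optimal stable matching in all but a vanishing fraction of rounds. The number required is polynomial in the number of players and the inverse gap. This follows from an explicit condition whose constant is best possible for CA-TS. The two algorithms then differ sharply: the player-optimal regret is almost surely $O(\log T)$ for CA-UCB, but can be polynomial for CA-TS. For two players we find its exact exponent, and show that any single spare arm turns the outcome of CA-TS from player-pessimal to player-optimal.

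## 1 Introduction

A two-sided market usually admits several stable matchings, and the choice among them matters. One is best for all players at once, and another is worst for all of them. A clearinghouse makes this choice by deciding which side proposes [Gale and Shapley, 1962]. In a decentralized market, it is left to the dynamics.

When players learn their preferences from rewards, the dynamics come from bandit algorithms. Liu et al. [2021] introduced CA-UCB, in which a player chooses the arm with the highest index among those that would have accepted her in the previous round. Kong, Yin and Li [2022] introduced CA-TS, which uses posterior samples as indices, and found it faster in experiments. Both papers bound the expected number of unstable rounds by $O(\log^2T)$ and deduce a bound on the *player-pessimal* regret. Neither identifies the stable matching being played.

There is a reason to expect a bad outcome. An exploring player can push another player off her best stable partner. The second player may push out a third, and this chain can close into a worse stable matching. Exploration never stops, so this can happen at any time.

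We show that exploration also repairs the damage. A player with a worse partner needs more samples to rule out a vacant arm. While she takes them, her partner is free and the chain can unwind. An exact conservation law relates the two effects and gives the following results.

- In any market, an inequality between two explicit sums of inverse divergences guarantees that CA-TS selects the player-optimal stable matching, with regret at most $T^{\beta+o(1)}$ for an explicit $\beta<1$ (Theorem 1).
- Under the corresponding inequality, CA-UCB has player-optimal regret $O(\log T)$ almost surely (Theorem 2). Both inequalities hold once there are polynomially many spare arms, however poor those arms are (Corollary 1).
- The polynomial regret of CA-TS is real. We find its exponent in every two-player market with more than one stable matching (Theorem 3).
- The inequality in Theorem 1 cannot be relaxed by any constant factor (Theorem 4).

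**Related Work.** Bandit learning in matching markets goes back to Das and Kamenica [2005], and its regret analysis to Liu et al. [2020]. Example 6 of the latter paper gives centralized UCB linear player-optimal regret, and Kong et al. [2022] cite it as an obstacle for TS as well. Player-optimal guarantees have been obtained with algorithms designed for the purpose [Basu et al., 2021; Zhang et al., 2022; Kong and Li, 2023; Kong et al., 2024]. These combine scheduled exploration with Gale–Shapley, and the best have logarithmic expected regret in all markets. They do not describe what CA-TS or CA-UCB does.

Selection among stable matchings has been studied for known preferences and exogenous mistakes. Uniform mistakes select nothing, since every stable matching is stochastically stable [Jackson and Watts, 2002; Klaus et al., 2010]. Payoff-dependent mistakes can select [Newton and Sawa, 2015].

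The closest work is Shah et al. [2024]. They design a trial-and-error rule, for noiseless payoffs and a fixed small experimentation rate, that plays the proposer-optimal matching with high probability. They use the fact that best responses after a proposer's withdrawal lead to a weakly better stable matching for the proposers; see also the vacancy chains of Blum et al. [1997]. That effect is the intuition for our repair step. Here, however, the rates of harmful and helpful mistakes are generated by learning and cannot be tuned.

Finally, Ashlagi et al. [2017] show that one extra participant nearly collapses the set of stable matchings of a random market. Our effect is different, as it occurs while that set stays unchanged.

## 2 Setting

The market has players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$ with $K\ge N\ge2$, which we often identify with their indices. Each pair $(i,j)$ has its own independent sequence of i.i.d. rewards in $[0,1]$, with unknown mean $\mu_{ij}\in(0,1)$. The means of each player are distinct. Each arm has a known strict ranking of the players.

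In round $t$, player $i$ attempts an arm $A_i(t)$. Each arm accepts its favorite applicant, who receives the next reward of that pair. Rejected players receive nothing, and the accepted pairs are public.

A matching is *stable* if no player and arm prefer each other to their partners, where being unmatched is worst. We use two classical facts. There is a stable matching $M^*$ that gives every player her best stable partner [Gale and Shapley, 1962]. All stable matchings match every player and use the same $N$ arms [McVitie and Wilson, 1970]. We call these arms *active* and the other $L=K-N$ arms *spare*. By stability, each player prefers any of her stable partners to any spare arm.

Write $u_i=\mu_{i,M^*(i)}$, and let $\tau_M(T)$ be the number of rounds $t\le T$ with $A(t)=M$. An algorithm *selects* $M$ if $\tau_M(T)/T\to1$ almost surely. The player-optimal regret along a sample path is

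$$R_i(T)=\sum_{t\le T}\Big(u_i-\mu_{i,A_i(t)}\mathbf 1\{i\text{ is accepted in round }t\}\Big).$$

Its expectation is the usual player-optimal stable regret, and $|R_i(T)|\le T-\tau_{M^*}(T)$. Asymptotic notation refers to $T\to\infty$ in a fixed market. In almost sure statements, the implied constants may depend on the sample path.

**Motivating example.** Suppose that a few employers compete for a few strong workers on a platform that also lists many weaker ones. Adding workers whom every employer ranks last leaves the set of stable matchings unchanged. We will see that it can still change which strong worker each employer gets.

## 3 Algorithm

Both algorithms have a delay parameter $\lambda\in(0,1)$. The *plausible set* $S_i(t)$ consists of the arms that were not attempted in round $t-1$ by a player they prefer to $i$. It includes all vacant arms and is never empty.

> **Conflict-avoiding dynamics.** In round $t$, each player $i$ does the following.
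> 1. She computes an index $\theta_{ij}(t)$ for each arm $j$.
> 2. She chooses a *candidate* $C_i(t)\in\arg\max_{j\in S_i(t)}\theta_{ij}(t)$.
> 3. Independently with probability $1-\lambda$, she *revises* and attempts $C_i(t)$. Otherwise she repeats her previous attempt.
>
> In round 1, all arms are plausible and everyone revises.

Let $n_{ij}(t)$ be the number of rewards of $(i,j)$ observed before round $t$.

**CA-TS** [Kong et al., 2022] rounds each reward to a Bernoulli variable with the same mean. After $s$ successes in $n$ observations, it draws the index independently from $\mathrm{Beta}(s+1,n-s+1)$.

**CA-UCB** [Liu et al., 2021] uses the empirical mean plus $\sqrt{3\log t/(2n_{ij}(t))}$. The index is infinite when $n_{ij}(t)=0$.

## 4 Theoretical Results

Each algorithm uses about $\log T/d(x,y)$ samples to rule out an arm of mean $x$ in favor of an arm of mean $y>x$, where

$$d(x,y)=\begin{cases}x\log\frac xy+(1-x)\log\frac{1-x}{1-y}&\text{for CA-TS},\\[2pt] \frac23(y-x)^2&\text{for CA-UCB}.\end{cases}$$

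All quantities below use the divergence of the algorithm under discussion.

**Definition 1.** A pair $(i,j)$ is an *intrusion* if $j$ is active and prefers $i$ to its partner in $M^*$. Stability of $M^*$ then gives $\mu_{ij}<u_i$. For a stable matching $M$ and $\beta\in[0,1]$, define

$$\Gamma=\sum_{\text{intrusions }(i,j)}\frac1{d(\mu_{ij},u_i)},\qquad \Phi_M(\beta)=\sum_{i}\sum_{j\text{ spare}}\left(\frac{\beta}{d(\mu_{ij},\mu_{i,M(i)})}-\frac1{d(\mu_{ij},u_i)}\right)^{+}.$$

Let $\beta_M=\max\{\beta\in[0,1]:\Phi_M(\beta)\le\Gamma\}$.

Thus $\Gamma$ measures the exploration at $M^*$ that displaces other players. The quantity $\Phi_M(1)$ measures how much more the spare arms must be explored at $M$ than at $M^*$. Our condition is

$$\Phi_M(1)>\Gamma\quad\text{for every stable }M\ne M^*.\tag{1}$$

Since $\Phi_M$ is continuous and nondecreasing, (1) says that all these $\beta_M$ are less than one.

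**Theorem 1.** *Under CA-TS, in every market and for every $\lambda\in(0,1)$, almost surely*

$$\tau_M(T)\le T^{\beta_M+o(1)}\quad\text{for every stable }M\neq M^*.$$

*If (1) holds, then CA-TS selects $M^*$ and $\mathbb E R_i(T)=o(T)$. Moreover, almost surely $R_i(T)\le T^{\beta+o(1)}$, where $\beta=\max_{M\ne M^*}\beta_M<1$ (and $\beta=0$ if $M^*$ is the only stable matching).*

**Theorem 2.** *Under CA-UCB with any $\lambda\in(0,1)$, condition (1) implies that almost surely $T-\tau_{M^*}(T)=O(\log T)$, and hence $R_i(T)=O(\log T)$.*

**Corollary 1.** *Let $\Delta$ be the smallest gap between the means of two active arms for one player. If*

$$L\ge 2N\Delta^{-3}\log(e/\Delta),$$

*then (1) holds for both algorithms.*

Appending arms that all players rank last does not change $\Delta$. So any market can be made to select its player-optimal stable matching in this way.

Appendix A outlines the argument. Appendix B proves Theorem 1, and Appendix C proves the other two statements.

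### 4.1 Discussions

**Hardness.** Between two stable matchings, the market can follow long chains of displacements and collisions. The samples gathered along the way change the future rates of mistakes. We never estimate the probability of moving from one stable matching to another. The conservation law accounts for all such moves at once, which is why (1) contains neither $\lambda$ nor an exponential factor in $N$.

**Regret bound.** Our rates are asymptotic and hold almost surely. In expectation we claim only the upper bound $o(T)$. The constant that our proof gives in Theorem 2 is exponential in the market size, because it includes the time needed to return to stability. The results therefore do not improve the finite-time bounds of the algorithms designed for player-optimal regret. They show that player-optimality can arise without such a design.

## 5 Examples

### 5.1 Two Players

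Consider any two-player market with more than one stable matching. After relabeling, its preferences are

$$\begin{aligned}p_1&: a_1\succ a_2\succ\text{spare arms},&\qquad a_1&:p_2\succ p_1,\\ p_2&: a_2\succ a_1\succ\text{spare arms},& a_2&:p_1\succ p_2.\end{aligned}$$

Here $M^*$ gives each player her first choice, and the pessimal matching $P$ gives each her second. Write $v_i=\mu_{i,P(i)}$.

**Theorem 3.** *Run CA-TS in this market with any $\lambda\in(0,1)$.*

*(a) If $L=0$, then almost surely $A(t)=P$ for all large $t$.*

*(b) If $L\ge1$, then CA-TS selects $M^*$. For both players, almost surely,*

$$\liminf_{T\to\infty}\frac{R_i(T)}{\log T}<\infty,\qquad\limsup_{T\to\infty}\frac{\log R_i(T)}{\log T}=\alpha:=\min_{k\in\{1,2\},\ j\text{ spare}}\frac{d(\mu_{kj},v_k)}{d(\mu_{kj},u_k)}\in(0,1).$$

*Moreover, $\mathbb ER_i(T)$ is not $O(T^a)$ for any $a<\alpha$.*

For instance, let $u_i=0.6$ and $v_i=0.4$, with one spare arm of mean $0.25$. CA-TS has $\alpha\approx0.197$. For CA-UCB, $\Phi_P(1)\approx108.8$ exceeds $\Gamma=75$, so its regret is logarithmic.

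The separation can be much larger. Take $v_i=0.5$, $u_i$ close to $0.5$, and enough spare arms with means in $[0.1,0.2]$ for Corollary 1 to apply. Then CA-UCB remains logarithmic, while $\alpha$ is arbitrarily close to one.

### 5.2 Three Players

Theorem 3 shows that (1) is not necessary in every market. As a general condition, however, it has the right constant. The example adds spare arms to Example 6 of Liu et al. [2020].

**Theorem 4.** *For every $\lambda\in(0,1)$, $L\ge1$ and $c<1$, there is a market with three players, $L$ spare arms and exactly two stable matchings $M^*$ and $P$, in which $\Phi_P(1)>c\,\Gamma$ and CA-TS selects $P$.*

In particular, the number of spare arms in Corollary 1 must depend on the gaps. Theorems 3 and 4 are proved in Appendices D and E.

## 6 Conclusion

Arms that belong to no stable matching can decide which stable matching is learned. Once exploring them outweighs the exploration that displaces other players, both conflict-avoiding algorithms select the player-optimal matching. CA-UCB then spends only logarithmic time in worse matchings, while CA-TS can spend polynomial time there. It remains open to find a necessary and sufficient condition for each individual market, and to describe selection in general markets with $K=N$.

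## A Proof Sketch of Theorem 1

Call a player *displaced* when her partner in $M^*$ is not plausible. Every accepted intrusion displaces exactly one player. If she responds with another accepted intrusion, she passes the displacement on. If she goes to a spare arm, she absorbs it.

New displacements come only from players who intrude without being displaced. Such intrusions are ordinary bandit mistakes, and last at most about $\Gamma\log T$ rounds in total. Displaced players can therefore take at most about $\Gamma\log T$ samples of spare arms.

On the other hand, CA-TS cannot spend $T^\beta$ rounds at $M$ without taking about $\beta\log T/d(\mu_{ij},\mu_{i,M(i)})$ samples of each spare pair. Ordinary exploration supplies about $\log T/d(\mu_{ij},u_i)$ of them. The remaining $\Phi_M(\beta)\log T$ must come from displaced players, so $\Phi_M(\beta)\le\Gamma$.

## B Proof of Theorem 1

Let $\mathcal H_t$ be the history before round $t$. Let $\mathcal H_t^+$ also include the indices and candidates of round $t$. Write $b_i(t)$ for the plausible arm with the largest mean, and $w_i(t)$ for that mean. A candidate is *wrong* if it differs from $b_i(t)$. Put $\rho=\lambda^{N-1}(1-\lambda)$. Two observations hold for $t\ge2$.

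**(O1)** Given $\mathcal H_t^+$, player $i$ is the only one to revise with probability $\rho$. She is then accepted by her candidate.

**(O2)** If $A(t-1)$ is a stable matching $M$, then $b_i(t)=M(i)$ for all $i$, and every spare arm is plausible for every player. Leaving $M$ thus requires a wrong candidate.

A *spell* of a player runs from one of her revisions up to, but not including, the next. She attempts the same arm throughout. The spell is *forced* if she is displaced in its first round $t$, that is, $M^*(i)\notin S_i(t)$. Otherwise it is *free*.

We say that $i$ *intrudes* in round $t$ if she is accepted and $(i,A_i(t))$ is an intrusion. Among the pairs $(i,t)$ with $t\le T$, let

- $X(T)$ count those where $i$ is in a free spell and intrudes;
- $Y(T)$ count those where $i$ is in a forced spell and does not intrude.

**Proof of Theorem 1.** Fix a stable $M\ne M^*$ with $\beta_M<1$, and a rational $\beta\in(\beta_M,1)$. Suppose that $\tau_M(T)\ge T^\beta$ for infinitely many $T$. Along these $T$, Lemma 6 below gives

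$$n_{ij}(T)\ge\frac{(\beta-o(1))\log T}{d(\mu_{ij},\mu_{i,M(i)})}$$

for all $i$ and all spare $j$. Lemma 5 then gives $\Phi_M(\beta)\le\Gamma$, contradicting $\beta>\beta_M$. This proves the first claim.

By Lemma 3, only $O(\log T)$ rounds are unstable. The other claims follow from $|R_i(T)|\le T-\tau_{M^*}(T)$ and bounded convergence. ∎

Lemmas 1–5 hold for both algorithms. Lemmas 1, 2 and 6 are analogues, for changing plausible sets, of single-player strong laws such as those of Fan and Glynn [2022]. The standard tools, Lemmas 7–9, are stated in Appendix F.

**Lemma 1.** *Almost surely, the following hold for every player $i$.*

*(a) If $j\in S_i(t)$ infinitely often, then $n_{ij}(t)\to\infty$. Under CA-TS, $\mathbb P(C_i(t)\text{ is wrong}\mid\mathcal H_t)\to0$.*

*(b) $\theta_{i,b_i(t)}(t)\ge w_i(t)-o(1)$.*

*(c) For every $\varepsilon>0$ and all large $t$, a wrong candidate $j=C_i(t)$ satisfies $n_{ij}(t)\le(1+\varepsilon)\log t/d(\mu_{ij},w_i(t))$.*

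*Proof.* (a) Let $J$ be the set of arms that $i$ samples finitely often. By (O1) and Lemma 7, her candidate lies in $J$ only finitely often. Suppose that some $j\in J$ is plausible infinitely often.

Under CA-UCB, the index of $j$ is at least a constant times $\sqrt{\log t}$, while indices outside $J$ are $o(\sqrt{\log t})$. So the candidate lies in $J$ whenever $t$ is large and $j$ is plausible, a contradiction.

Under CA-TS, each posterior is eventually constant or concentrates at a mean below one. Hence there is a $y<1$ such that all posteriors of $i$, at all times, give mass at least $1/2$ to $[0,y]$. The probability that $\theta_{ij}(t)>y$ is bounded away from zero, since $j$ has only finitely many posteriors. By Lemma 7, $j$ is the candidate infinitely often, again a contradiction.

For large $t$, every plausible arm is one that is plausible infinitely often. The empirical means of these arms converge to their true means, and their posteriors concentrate there. This gives the second claim.

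(b) For CA-UCB this follows from (a), since the index exceeds the empirical mean. For CA-TS, fix an arm $b$ that equals $b_i(t)$ in infinitely many rounds $t_1<t_2<\cdots$. In these rounds, $i$ samples $b$ with conditional probability at least $\rho-o(1)$, by (a) and (O1). Lemma 7 gives $n_{ib}(t_m)\ge\rho m/2$ for large $m$. By Lemma 9, for each $\delta>0$ the conditional probability of $\theta_{ib}(t_m)<\mu_{ib}-\delta$ decays exponentially in $m$. This event therefore occurs finitely often.

(c) By (b), a wrong candidate $j$ has $\theta_{ij}(t)\ge w_i(t)-o(1)$. For CA-UCB this gives

$$\sqrt{3\log t/(2n_{ij}(t))}\ge w_i(t)-\mu_{ij}-o(1),$$

which implies the claim.

For CA-TS, fix one of the finitely many possible values $w>\mu_{ij}$ of $w_i(t)$. Choose $\delta\in(0,w-\mu_{ij})$ such that $(1+\varepsilon)d(\mu_{ij},w-\delta)>(1+\varepsilon/2)d(\mu_{ij},w)$. By Lemma 9, the event

$$\{n_{ij}(t)>(1+\varepsilon)\log t/d(\mu_{ij},w),\quad\theta_{ij}(t)\ge w-\delta\}$$

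has conditional probability at most $t^{-1-\varepsilon/2}$ for large $t$. It therefore occurs finitely often. ∎

Fix a pair $(i,j)$ and $y\in(\mu_{ij},1)$. Call $t$ a *$y$-round* of this pair if $C_i(t)=j$ and $w_i(t)\ge y$. A spell of $i$ that starts in such a round is a *$y$-spell*.

**Lemma 2.** *Let $\ell=\log T/d(\mu_{ij},y)$. Almost surely:*

*(a) there are at most $(1+o(1))\ell/\rho$ $y$-rounds up to time $T$;*

*(b) the $y$-spells begun by time $T$ have total length at most $(1+o(1))\ell/(\rho(1-\lambda))$;*

*(c) at the end of the last of these spells, $(i,j)$ has at most $(1+o(1))\ell$ samples.*

*In particular, only $O(\log T)$ rounds up to time $T$ have a wrong candidate.*

*Proof.* By Lemma 1(c), $n_{ij}(t)\le(1+o(1))\ell$ uniformly over the $y$-rounds $t\le T$. So at most $(1+o(1))\ell$ of them produce a sample of $(i,j)$. Each does so with conditional probability at least $\rho$, and Lemma 7 gives (a).

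The length of a spell depends only on coins tossed after it starts. Successive $y$-spells therefore have i.i.d. geometric lengths with mean $1/(1-\lambda)$. (If there are finitely many, extend the sequence by independent copies.) The strong law and (a) give (b). The strong law also shows that the largest of the first $m$ lengths is $o(m)$. Since $m=O(\log T)$ here, (c) follows. ∎

**Lemma 3.** *Almost surely, only $O(\log T)$ rounds $t\le T$ have $A(t)$ unstable or $A(t)\ne A(t-1)$.*

*Proof.* We first apply the two-phase argument of Ackermann et al. [2011] to profiles of attempts. A *step* moves one player to her best plausible arm and keeps all other attempts fixed.

In the first phase, as long as some accepted player is not at her best plausible arm, let her take a step. Her attempted arm improves, so this phase has at most $NK$ steps.

In the second phase, as long as some player is rejected, let her take a step. The arm she leaves keeps its partner, and the arm she enters gains a first or a better partner. This phase also has at most $NK$ steps. Plausible sets only shrink during it, so every accepted player remains at her best plausible arm. The final profile is therefore a stable matching.

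Mark a round $t$ if it has a wrong candidate, or if $A(t)$ is stable and $A(t-1)$ is not. By (O2), a wrong candidate occurs between any two rounds of the second kind. Lemma 2 thus bounds the number of marked rounds by $O(\log T)$.

Let $h=2NK$ and suppose that $A(t-1)$ is unstable. With conditional probability at least $\rho^h$, the players revise one at a time in the order constructed above. Then either some candidate is wrong or stability is reached, so one of the rounds $t,\dots,t+h-1$ is marked. Applying Lemma 7 to each residue class of $t$ modulo $h$ bounds the number of unstable rounds by $O(\log T)$. The bound on changes follows from (O2) and Lemma 2. ∎

**Lemma 4 (Conservation law).** *For every $T$, $0\le\mathbb E[X(T)-Y(T)]\le N/(1-\lambda)$. Almost surely,*

$$Y(T)=X(T)+o(\log T).$$

*Proof.* Let $D_i(t)$, $F_i(t)$ and $\xi_i(t)$ indicate, respectively, that in round $t$ player $i$ is displaced, is in a forced spell, and revises. Then $F_i(1)=0$ and

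$$F_i(t)-F_i(t-1)=\xi_i(t)\big(D_i(t)-F_i(t-1)\big).\tag{2}$$

Player $k$ is displaced in round $t+1$ exactly when someone intrudes at $M^*(k)$ in round $t$. Each arm accepts at most one player, so $\sum_kD_k(t+1)$ equals the number of players who intrude in round $t$. Players who both intrude and are in a forced spell cancel in the following difference:

$$\sum_{t=1}^T\sum_i\big(D_i(t+1)-F_i(t)\big)=X(T)-Y(T).$$

Summing (2) over all $i$ and $t=2,\dots,T+1$ now gives

$$\sum_iF_i(T+1)=(1-\lambda)\big(X(T)-Y(T)\big)+Z_{T+1},\tag{3}$$

where

$$Z_T=\sum_{t=2}^{T}\sum_i\big(\xi_i(t)-(1-\lambda)\big)\big(D_i(t)-F_i(t-1)\big).$$

The second factor is $\mathcal H_t$-measurable, so $Z$ is a martingale with bounded increments. The left side of (3) lies in $[0,N]$, which proves the first claim.

The predictable quadratic variation is

$$\langle Z\rangle_T=\lambda(1-\lambda)\sum_{t=2}^T\sum_i\mathbf 1\{D_i(t)\ne F_i(t-1)\}.$$

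Since $D_i(t)$ is a function of $A(t-1)$, it changes $O(\log T)$ times by Lemma 3. Since $F_i(t)$ is the value of $D_i$ at the latest revision of $i$, it changes no more often. Whenever $D_i(t)\ne F_i(t-1)$, the value of $F_i$ changes with conditional probability $1-\lambda$. Lemma 7 therefore gives $\langle Z\rangle_T=O(\log T)$. By Lemma 8, $Z_T=o(\log T)$, and (3) proves the second claim. ∎

**Lemma 5.** *Almost surely,*

$$\sum_i\sum_{j\text{ spare}}\left(n_{ij}(T)-\frac{\log T}{d(\mu_{ij},u_i)}\right)^+\le X(T)+o(\log T)\le(\Gamma+o(1))\log T.$$

*Proof.* If $\mu_{ij}<u_i$, then every free spell of $i$ on $j$ is a $u_i$-spell. By Lemma 2(c), the pair has at most $(1+o(1))\log T/d(\mu_{ij},u_i)$ samples at the end of the last such spell begun by time $T$. Summing over intrusions gives the second inequality.

If $j$ is spare, every later sample of $(i,j)$ up to time $T$ is taken in a forced spell and is counted by $Y(T)$. If there is no free spell, this applies to all its samples. The left side is thus at most $Y(T)+o(\log T)$, and Lemma 4 gives the first inequality. ∎

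**Lemma 6.** *Consider CA-TS. Let $M$ be stable, and let $j\ne M(i)$ be plausible for $i$ after a round at $M$. Almost surely on the event $\{\tau_M(T)\to\infty\}$,*

$$\log\tau_M(T)\le\big(d(\mu_{ij},\mu_{i,M(i)})+o(1)\big)\,n_{ij}(T).$$

*Proof.* Fix $\kappa>d(\mu_{ij},\mu_{i,M(i)})$, and choose $y\in(\mu_{i,M(i)},1)$ with $d(\mu_{ij},y)<\kappa$. By Lemma 1(a), player $i$ samples every arm that is plausible for her at $M$ infinitely often.

Let $t$ be large with $A(t-1)=M$. By Lemma 9, $\theta_{ij}(t)>y$ has conditional probability $\exp(-(d(\mu_{ij},y)+o(1))n_{ij}(t))$. Independently, her other plausible indices are all below $y$ with probability $1-o(1)$. By (O1), she therefore samples $j$ with conditional probability at least $e^{-\kappa n_{ij}(t)}$. Since $n_{ij}$ is nondecreasing, Lemma 7 gives

$$n_{ij}(T)\ge\tfrac12\big(\tau_M(T)-O(1)\big)e^{-\kappa n_{ij}(T)}$$

for large $T$. Take logarithms and let $\kappa$ decrease to $d(\mu_{ij},\mu_{i,M(i)})$. ∎

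## C Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** By Lemma 3, it suffices to show $\tau_M(T)=O(\log T)$ for each stable $M\ne M^*$. We may assume $\tau_M(T)\to\infty$. By Lemma 1(a), the empirical means of all spare pairs and all pairs in $M$ then converge.

Write $v_i=\mu_{i,M(i)}$ and fix $\beta\in(\beta_M,1)$, so that $\Phi_M(\beta)>\Gamma$. By Lemma 5, for every large $t$ there are a player $i$ and a spare arm $j$ with $n_{ij}(t)<\beta\log t/d(\mu_{ij},v_i)$. This pair satisfies

$$\theta_{ij}(t)\ge\mu_{ij}+\frac{v_i-\mu_{ij}}{\sqrt\beta}-o(1)\ge v_i+2\delta$$

for some $\delta>0$ that does not depend on $t$.

Put $c=3/(2\delta^2)$. Suppose that $t$ is large, $A(t-1)=M$ and $\tau_M(t-1)\ge c\log t$. Then $n_{i,M(i)}(t)\ge c\log t$, so

$$\theta_{i,M(i)}(t)\le v_i+\delta+o(1)<\theta_{ij}(t).$$

By (O2), the candidate of $i$ is wrong. Lemma 2 allows only $O(\log T)$ such rounds $t\le T$. At most $c\log T$ rounds $t\le T$ have $A(t-1)=M$ and $\tau_M(t-1)<c\log t$. Hence $\tau_M(T)=O(\log T)$. ∎

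**Proof of Corollary 1.** Both divergences satisfy $d(x,y)\ge\frac23(y-x)^2$, by Pinsker's inequality in the case of CA-TS. For player $i$, the $r$-th active arm below $M^*(i)$ has mean at most $u_i-r\Delta$. Therefore

$$\Gamma\le N\sum_{r\ge1}\frac{3}{2r^2\Delta^2}<\frac{3N}{\Delta^2}.$$

Let $M\ne M^*$ be stable. It uses the same arms as $M^*$, so at least two players have $v:=\mu_{i,M(i)}\le u_i-\Delta$. Fix such a player and a spare arm of mean $z<v$. Convexity of $d(z,\cdot)$ gives

$$d(z,v)\le\frac{v-z}{u_i-z}\,d(z,u_i)\le(1-\Delta)\,d(z,u_i).$$

Since $v\le1-\Delta$, both divergences also satisfy $d(z,v)\le d(0,v)\le\log(e/\Delta)$. This pair thus contributes at least $\Delta/d(z,v)\ge\Delta/\log(e/\Delta)$ to $\Phi_M(1)$. Hence

$$\Phi_M(1)\ge\frac{2L\Delta}{\log(e/\Delta)}\ge\frac{4N}{\Delta^2}>\Gamma.\qquad∎$$

## D Proof of Theorem 3

Write $e_i=P(i)$. This arm ranks $i$ first, so it is always plausible for her and always accepts her. The only intrusions are $(1,e_1)$ and $(2,e_2)$. By Lemma 3,

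$$(u_i-v_i)\,\tau_P(T)\le R_i(T)\le\tau_P(T)+O(\log T).\tag{4}$$

**Step 1: $P$ is played infinitely often.** If $A_i(t)=e_i$, then the other player $k$ is displaced in round $t+1$, and her best plausible arm is $e_k$. By (O1) and Lemma 1(a),

$$\mathbb P\big(A(t+1)=P\mid\mathcal H_{t+1}\big)\ge\rho-o(1)\quad\text{whenever }A_i(t)=e_i.\tag{5}$$

Lemma 1(a) shows that $A_1(t)=e_1$ infinitely often, so $\tau_P(T)\to\infty$ by Lemma 7. If $L=0$, then $e_i$ is the only plausible arm of $i$ at $P$, and $P$ is never left. This proves (a). From now on, $L\ge1$.

**Step 2: $X(T)=o(\log T)$.** A *visit* is a maximal interval of rounds at $P$. Let $V(t)$ count the visits begun by round $t$. The conditional probability of leaving $P$ tends to zero, by (O2) and Lemma 1(a). Lemma 7 gives $V(t)=o(\tau_P(t))$.

Let $X_i(t)$ count the rounds $s\le t$ that $i$ spends on $e_i$ in a free spell. Consider such a round.

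- If $A(s)\ne P$, then by (5) a visit begins in round $s+1$ with conditional probability at least $\rho-o(1)$.
- If $A(s)=P$, then $i$ switches from a free spell to a forced one in round $s+1$ with conditional probability $1-\lambda$. This happens at most once per visit, because she is displaced after every round at $P$.

Lemma 7 now gives $X_i(t)=O(V(t+1))=o(\tau_P(t))$. If $X_i$ is unbounded, let $s\le T$ be the last round counted by $X_i(T)$. Lemma 2(c) gives $\tau_P(s)\le n_{i,e_i}(s+1)=O(\log T)$. Hence $X_i(T)=X_i(s)=o(\log T)$.

**Step 3: the upper bound.** By Step 2 and Lemma 5, $n_{ij}(T)\le(1+o(1))\log T/d(\mu_{ij},u_i)$ for every spare $j$. Lemma 6, applied to $P$ and the pair attaining $\alpha$, gives $\tau_P(T)\le T^{\alpha+o(1)}$. We have $\alpha\in(0,1)$ because $\mu_{ij}<v_i<u_i$. So $M^*$ is selected, by Lemma 3. Applying Lemma 6 to $M^*$ gives the matching lower bound on the sample counts:

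$$n_{ij}(T)=\frac{(1+o(1))\log T}{d(\mu_{ij},u_i)}\quad\text{for all }i\text{ and all spare }j.\tag{6}$$

**Step 4: the lower bound.** Fix $\varepsilon\in(0,\alpha/2)$. Choose $\delta>0$ so that every spare pair satisfies $\mu_{ij}<v_i-\delta$ and

$$d(\mu_{ij},v_i-\delta)>(\alpha-\varepsilon)\,d(\mu_{ij},u_i).$$

Let $W_t$ be the event that $\theta_{ij}(t)\ge v_i-\delta$ for some spare pair. By (6) and Lemma 9, almost surely $\mathbb P(W_t\mid\mathcal H_t)\le t^{-\alpha+\varepsilon}$ for large $t$. Define

$$W'_t=W_t\cap\{\mathbb P(W_t\mid\mathcal H_t)\le t^{-\alpha+\varepsilon}\}.$$

This event has conditional probability at most $t^{-\alpha+\varepsilon}$ for every $t$. At $P$, the plausible arms of $i$ are $e_i$ and the spare arms. By Lemma 1(b), almost surely every sufficiently late departure from $P$ therefore occurs in a round where $W_t'$ holds.

Let $\sigma_m$ be the first round $t\ge2^m$ with $A(t)=P$. It is a finite stopping time by Step 1. By a conditional union bound, the probability that $W'_t$ occurs for some $t\in(\sigma_m,\sigma_m+\sigma_m^{\alpha-2\varepsilon}]$ is at most $\mathbb E\,\sigma_m^{-\varepsilon}\le2^{-m\varepsilon}$. By Borel–Cantelli, for all large $m$ the market stays at $P$ throughout this interval. Thus $\tau_P(2\sigma_m)\ge\sigma_m^{\alpha-2\varepsilon}$. Letting $\varepsilon\to0$ and using (4) and Step 3 shows that the limit superior is $\alpha$.

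If $\mathbb ER_i(T)=O(T^a)$, then Markov's inequality and Borel–Cantelli give $R_i(T)\le T^{a+o(1)}$ along $T=2^m$. Here $R_i$ is nondecreasing, so the bound extends to all $T$. Hence $a\ge\alpha$.

**Step 5: the limit inferior.** Both $M^*$ and $P$ are played infinitely often. After any round at $M^*$, let $t$ be the first round in which some player $i$ attempts $e_i$. Nobody is displaced in round $t$, so $e_i$ is a wrong candidate. Lemma 1(c) gives $\tau_P(t)\le n_{i,e_i}(t)+1=O(\log t)$. There are infinitely many such $t$, and (4) completes the proof. ∎

## E Proof of Theorem 4

Take arms $a_1,\dots,a_{L+3}$ with the following preferences, completed arbitrarily:

$$\begin{aligned}p_1&:a_1\succ a_2\succ a_4\succ\cdots,&\qquad a_1&:p_2\succ p_3\succ p_1,\\ p_2&:a_2\succ a_1\succ\cdots,&a_2&:p_1\succ p_2\succ p_3,\\ p_3&:a_3\succ a_1\succ\cdots,&a_3&:p_3\succ p_1\succ p_2,\\ &&a_4&:p_1\succ\cdots.\end{aligned}$$

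The matching $M^*$ gives everyone her first choice, so $a_4,\dots,a_{L+3}$ are spare. Every stable matching contains $(p_3,a_3)$. The only other possibility is $P=\{(p_1,a_2),(p_2,a_1),(p_3,a_3)\}$. It is stable because each active arm has its favorite player and no player prefers a spare arm.

Fix all means except $\mu_{14}$ and $\mu_{31}$. By moving these two towards $\mu_{12}$ and $\mu_{33}$, we can give

$$x=\frac1{d(\mu_{14},\mu_{12})},\qquad z=\frac1{d(\mu_{31},\mu_{33})}$$

any sufficiently large values. As $x,z\to\infty$, we have $\Phi_P(1)=x+O(1)$ and $\Gamma=z+O(1)$.

We next bound $Y(T)$. Player $p_3$ is never displaced. Players $p_1$ and $p_2$ always have their partners in $P$ plausible, and intrude whenever they attempt them. So $Y(T)$ counts only rounds in $\mu_{12}$-spells of $p_1$ and $\mu_{21}$-spells of $p_2$ on arms $a_j$ with $j\ge3$.

Arm $a_4$ never rejects $p_1$, so this pair contributes at most $(x+o(1))\log T$ by Lemma 2(c). By Lemma 2(b), the other pairs contribute at most $(C+o(1))\log T$, where $C$ is deterministic and does not depend on $x$ or $z$.

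Every sample of $(p_3,a_1)$ is counted by $X(T)$. Lemma 4 therefore gives

$$n_{31}(T)\le X(T)=Y(T)+o(\log T)\le(x+C+o(1))\log T.$$

Arm $a_1$ is plausible for $p_3$ at $M^*$. By Lemma 6, almost surely

$$\tau_{M^*}(T)\le T^{(x+C)/z+o(1)}.$$

Set $z=x+C+1$. The exponent is then less than one, and Lemma 3 shows that CA-TS selects $P$. Finally, $\Phi_P(1)/\Gamma\to1$ as $x\to\infty$, so this ratio exceeds $c$ for large $x$. ∎

## F Technical Lemmas

**Lemma 7** (Lévy's conditional Borel–Cantelli lemma; Williams [1991], Theorem 12.15). *Let $E_t\in\mathcal F_t$ for a filtration $(\mathcal F_t)$, and put $q_t=\mathbb P(E_t\mid\mathcal F_{t-1})$. Almost surely, if $\sum_tq_t<\infty$ then only finitely many $E_t$ occur, and otherwise*

$$\sum_{t\le T}\mathbf 1_{E_t}\Big/\sum_{t\le T}q_t\to1.$$

**Lemma 8** (Williams [1991], Sections 12.13–12.14). *Let $Z$ be a square-integrable martingale started at zero. Almost surely, $Z_T$ converges if $\langle Z\rangle_\infty<\infty$, and otherwise $Z_T/\langle Z\rangle_T\to0$.*

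**Lemma 9** (Beta tails). *Let $\theta\sim\mathrm{Beta}(s+1,n-s+1)$, where $n\to\infty$ and $s/n\to x\in(0,1)$, and let $d$ be the divergence of CA-TS. Then*

$$\mathbb P(\theta\ge y)=e^{-n(d(x,y)+o(1))}\ \text{ for }y\in(x,1),\qquad\mathbb P(\theta\le y)=e^{-n(d(x,y)+o(1))}\ \text{ for }y\in(0,x).$$

*Proof.* The density at $r$ is proportional to $e^{-nd(s/n,r)}$. Integrating over a small neighborhood of $x$ shows that the normalizing constant is $e^{-o(n)}$. For large $n$, the density on the given tail is largest at $y$, which gives the upper bound. Integrating over an arbitrarily short interval of the tail adjacent to $y$ gives the lower bound. ∎
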